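# Ellipsoidal Sasvi: Optimal Linear Convergence for Norm-Regularized Least Squares from the Screening Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe screening reduces a Lasso problem to the few features whose dual constraints are nearly tight. For other norms, notably the nuclear norm, even a very small safe region may eliminate nothing. In this paper, we show that having few nearly tight directions makes the problem easy whether or not anything can be eliminated. We first extend the screening margin to every norm, using a dimension $m$ and a constant $\gamma$. We then give a parameter-free method that reaches duality gap $\epsilon$ after $O(\nu\log(\nu/\epsilon))$ linear maximizations over the unit ball. Here $\nu=m+(1+\hat P)/\gamma$, and $\hat P$ is the normalized optimal value. We prove a matching lower bound that also covers randomized methods. For the nuclear norm, we obtain a global, dimension-free linear rate from one singular pair per iteration, without strict complementarity or quadratic growth.

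## 1 Introduction

Norm regularization is the standard convex way to fit a sparse vector or a low-rank matrix. Because the solution is much simpler than the ambient space, one would like the cost of finding it to depend on the solution rather than on the size of the problem.

For Lasso, safe screening (El Ghaoui et al., 2010; Fercoq et al., 2015) pursues this goal by locating the dual solution in a safe region and deleting the features whose constraints are slack throughout that region. Yamada and Yamada (2021) constructed a strong region, Dynamic Sasvi, for least squares with an arbitrary norm. They observed that positive homogeneity turns every primal point into a half space containing the dual solution (see also Tran et al., 2022). Their region is valid for all norms, but their solver treats Lasso. It is therefore natural to ask what screening can gain for a general norm.

The nuclear norm shows the difficulty. Singular vectors move continuously with the dual point, so a safe region need not exclude any direction. Moreover, the dimension-free linear rates that we know for this norm require strong convexity, quadratic growth, or strict complementarity. Lasso screening requires none of these. It needs only a margin between the nearly tight constraints and the others.

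In this paper, we prove that a margin alone is enough for every norm. Our method, *Ellipsoidal Sasvi*, collects Dynamic Sasvi half spaces and queries the center of a regularized ellipsoid inscribed in their intersection. The margin bounds the number of directions in which this ellipsoid is thin, and that number replaces the dimension in the convergence rate.

**Contribution:** Our results are the following.

- We define a screening margin for an arbitrary norm. We prove that Ellipsoidal Sasvi converges linearly at a rate determined by this margin and the optimal value, without knowing either (Theorem 3).
- We apply this result to every nuclear-norm problem with a smooth loss bounded below, and obtain safe certificates for the rank and the singular subspaces (Corollary 9).
- We prove that the rate is optimal among all methods that use the same oracle, including randomized ones (Theorem 10).

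## 2 Preliminary

In this section, we fix the problem and the cost model, and explain why elimination can fail.

### 2.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms. The singular values of $Z$ are $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$, padded with zeros. The orthogonal projection onto a subspace $L$ is $\Pi_L$, and $h^\star$ is the Fenchel conjugate of $h$.

### 2.2 Problem Formulation

We consider
$$
\underset{\beta\in\mathbb R^d}{\text{minimize}}\quad P(\beta):=f(X\beta)+g(\beta), \tag{1}
$$
where $X\in\mathbb R^{n\times d}$ and $g$ is a norm. The loss $f$ is convex, has a 1-Lipschitz gradient, and satisfies $\inf f=0$. The main example is $f(z)=\frac12\|y-z\|^2$. Let $\hat\beta$ be any solution, and put $\hat P=P(\hat\beta)$ and $p=1+\hat P$.

We call the elements of $\mathcal A=\{Xb\mid g(b)\le1\}$ *atoms* and assume
$$
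\|a\|\le1\qquad(a\in\mathcal A). \tag{2}
$$
This is only a choice of scale. Replacing $X$ by $X/\lambda$ and $f$ by $\lambda^2f(\cdot/\lambda)$ multiplies solutions and objective values by $\lambda^2$.

### 2.3 Dual Problem and Oracle

Let $q(\theta)=-f^\star(-\theta)$. This function is closed and 1-strongly concave, $q(0)=0$, and
$$
f(z)=\max_\theta\ \{q(\theta)-z^\top\theta\}. \tag{3}
$$
A point $\theta$ is *feasible* if $a^\top\theta\le1$ for all atoms $a$. By Fenchel-Rockafellar duality, the feasible maximizer $\hat\theta$ of $q$ satisfies $q(\hat\theta)=\hat P$ and $\hat\theta^\top X\hat\beta=g(\hat\beta)$. In addition, $X\hat\beta$ is a supergradient of $q$ at $\hat\theta$. For any $\tilde\beta$ and feasible $\tilde\theta$, strong concavity gives
$$
\|\tilde\theta-\hat\theta\|^2\le2\big(P(\tilde\beta)-q(\tilde\theta)\big). \tag{4}
$$
This is the Gap Safe Sphere. For least squares, it contains the Dynamic Sasvi region (Yamada and Yamada, 2021).

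Given $\theta$, the *oracle* returns a maximizer $b$ of $\theta^\top Xb$ over $g(b)\le1$, together with the atom $a=Xb$. This is the oracle of conditional gradient methods. It finds the most correlated feature for Lasso, and a leading singular pair of $X^\top\theta$ for the nuclear norm. When $g(b)=1$, the constraint $a^\top\theta\le 1$ is the Dynamic Sasvi half space of $b$.

### 2.4 Limits of Elimination

Screening with a safe region $\mathcal R$ rests on the inclusion $\hat\beta\in\bigcup_{\theta\in\mathcal R}\partial g^\star(X^\top\theta)$. For the nuclear norm, this inclusion need not reduce the dimension.

**Proposition 1.** *Let $g$ be the nuclear norm, let $X$ be injective, and let $\hat\beta\ne0$. If $\mathcal R$ contains a neCorrection of the statement above, written in full:

**Proposition 1.** *Let $g$ be the nuclear norm, let $X$ be injective, and let $\hat\beta\ne0$. If $\mathcal R$ contains a neighborhood of $\hat\theta$, then $\bigcup_{\theta\in\mathcal R}\partial g^\star(X^\top\theta)$ spans the whole matrix space.*

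**(Proof)** The matrix $Z=X^\top\hat\theta$ has $\sigma_1(Z)=1$. Let $(u,v)$ be a leading singular pair. The map $X^\top$ is onto and hence open. Thus, for rotations $Q_1,Q_2$ near the identity, $Q_1ZQ_2^\top=X^\top\theta$ for some $\theta\in\mathcal R$, and $(Q_1u)(Q_2v)^\top\in\partial g^\star(X^\top\theta)$. The two factors range independently over open subsets of their spheres, so these matrices span the space. □

## 3 General Framework for Shrinking Safe Regions

Here we define a margin that does not refer to elimination, and give a method that exploits it.

### 3.1 Screening Margin of an Arbitrary Norm

**Definition 2.** *Let $m\ge0$ be an integer and $0<\gamma\le1$. Problem (1) has an $(m,\gamma)$-margin if some subspace $L\subset\mathbb R^n$ of dimension at most $m$ satisfies*
$$
1-a^\top\hat\theta\ \ge\ \gamma\,\mathrm{dist}(a,L)^2\qquad(a\in\mathcal A). \tag{5}
$$

In words, atoms whose constraints are nearly tight lie near a small subspace. The condition concerns only the point $\hat\theta$, and it allows arbitrary degeneracy inside $L$. Its left side is affine in $a$ and its right side is convex, so it suffices to check the extreme points of the unit ball. Every problem has an $(n,1)$-margin. Section 4 gives margins that do not involve the dimensions.

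### 3.2 Proposed Method

Let $W$ be a finite set of nonzero atoms and let $0<\tau\le\frac12$. A pair $(c,E)$, consisting of a point and an invertible $n\times n$ matrix, is *admissible* if
$$
a^\top c+\tau\|E^\top a\|\le1\qquad(a\in W). \tag{6}
$$
That is, the ellipsoid $\{c+\tau Eu\mid\|u\|\le1\}$ lies in all collected half spaces. Its *score* is
$$
F(c,E)=\frac{q(c)-\hat P}{\tau^2}-\kappa(E),\qquad \kappa(E)=\frac{\|E\|_F^2-n}{2}-\ln|\det E|\ \ge0. \tag{7}
$$
Let $\Psi(W,\tau)$ be the largest score of an admissible pair.

Both (6) and (7) depend on $E$ only through $EE^\top$. We may therefore take $E$ symmetric and positive definite, which makes the maximization a convex program. The maximum is attained by coercivity. The constant $\hat P$ is included for the analysis and is not needed to solve the program.

**Algorithm 1** Ellipsoidal Sasvi

1. Set $W\leftarrow\emptyset$ and $\tau\leftarrow1/2$.
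2. Find an admissible pair $(\tilde\theta,\tilde E)$ with score at least $\Psi(W,\tau)-1/100$.
3. Call the oracle at $\tilde\theta$. If the returned atom satisfies $a^\top\tilde\theta>1$, add it to $W$ and go to step 2.
4. Write $W=\{a_i=Xb_i\}$. Minimize $f(\sum_i\alpha_ia_i)+\sum_i\alpha_i$ over $\alpha\ge0$, and report $\tilde\beta=\sum_i\alpha_ib_i$ and $\tilde\theta$.
5. Set $\tau\leftarrow\tau/2$ and go to step 2.

We call an addition to $W$ a *cut*. Each report ends a *stage*, and the reported $\tilde\theta$ is always feasible. Our main result is the next theorem.

**Theorem 3. (Linear Convergence)** *Suppose that problem (1) has an $(m,\gamma)$-margin, and put $\nu=m+(1+\hat P)/\gamma$. For every $T\ge1$, Algorithm 1 completes stage $T$ within $2001\,\nu T$ oracle calls in total, and its report satisfies*
$$
P(\tilde\beta)-q(\tilde\theta)\le6\nu\,4^{-T}.
$$
*Hence $O(\nu\log(\nu/\epsilon))$ calls give a duality gap of at most $\epsilon\le1/2$.*

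The algorithm uses neither $m$ nor $\gamma$, so the bound holds for the best margin of the problem. By (4), the radius of the safe region also decreases geometrically.

### 3.3 Analysis

We follow the value of $\Psi$. It falls at each cut, rises by a bounded amount between stages, and has a lower bound.

**Lemma 4. (Cut)** *Every cut decreases $\Psi$ by more than $1/100$. If $\tau=1/2$ and $\Psi\ge1$, the decrease is also at least $\Psi^2/(33p^2)$.*

**Lemma 5. (End of a Stage)** *At the end of a stage,*
$$
P(\tilde\beta)-q(\tilde\theta)\le6\nu\tau^2\qquad\text{and}\qquad\Psi(W,\tau/2)\le\Psi(W,\tau)+18\nu.
$$

These two lemmas are proved in the Appendix.

**Lemma 6. (Lower Bound on the Score)** *For all $W$ and $\tau$, we have $\Psi(W,\tau)\ge-2\hat P/\gamma-m\ln(2/\tau)$.*

**(Proof)** If $\tau^2>\gamma/2$, use the admissible pair $(0,I)$, whose score is $-\hat P/\tau^2$.

Otherwise, put $\lambda=\tau^2/\gamma\le1/2$, $c=(1-\lambda)\hat\theta$ and $E=\Pi_{L^\perp}+\frac\tau2\Pi_L$. For every atom, (2) and (5) give
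$$
\tau\|Ea\|\le\tau\,\mathrm{dist}(a,L)+\frac{\tau^2}2\le\frac\gamma2\mathrm{dist}(a,L)^2+\lambda\le\frac{1-a^\top\hat\theta}2+\lambda\le1-a^\top c.
$$
Thus $(c,E)$ is admissible. Concavity and $q(0)=0$ give $q(c)\ge(1-\lambda)\hat P$, and $\kappa(E)\le m\ln(2/\tau)$. □

**(Proof of Theorem 3)** Lemmas 4 and 6 show that every stage ends, and Lemma 5 bounds the gap. It remains to count the calls.

A pair with a feasible center has a nonpositive score. Hence $\Psi\le1/100$ at the end of stage 1, and there is a first moment in that stage at which $\Psi\le p$. If $\Psi$ still exceeds $p$ after $j$ cuts, Lemma 4 shows that each of them increased $1/\Psi$ by at least $1/(33p^2)$. Thus $j<33p$, and at most $34\nu$ cuts precede that moment.

From then until the end of stage $T$, the increases of $\Psi$ total at most $18\nu(T-1)$. Its final value is at least $-2\nu T$, by Lemma 6 with $\tau=2^{-T}$. Including the $T$ calls that end stages, the number of calls is at most
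$$
34\nu+100\big(\nu+18\nu(T-1)+2\nu T\big)+T\le2001\,\nu T.\qquad\square
$$

## 4 Rates for Lasso-like Problems

In this section, we compute the margin for common norms and compare the resulting rates with earlier work. Throughout, $0<\delta\le1$.

### 4.1 Lasso and Group Lasso

**Proposition 7.** *Let $g(\beta)=\sum_j\|\beta_j\|$ for a partition of the variables into groups. If at most $s$ groups satisfy $\|X_j^\top\hat\theta\|>1-\delta$, the problem has an $(s,\delta/2)$-margin.*

**(Proof)** For each of these groups, put $z_j=X_j^\top\hat\theta/\|X_j^\top\hat\theta\|$, and let $L$ be spanned by the vectors $X_jz_j$. For a unit vector $b$ in such a group,
$$
1-\hat\theta^\top X_jb\ge1-|b^\top z_j|\ge\tfrac12\|b-(b^\top z_j)z_j\|^2\ge\tfrac12\mathrm{dist}(X_jb,L)^2.
$$
For the other groups, the left side is at least $\delta$ and the distance is at most one. □

Thus Definition 2 extends the usual screening margin, and each nearly active group costs one dimension regardless of its size. By (4), a gap below $\delta^2/8$ safely eliminates all the other groups. For fixed $\hat P$, this takes $O((s+1/\delta)\log(s+2/\delta))$ calls. The guarantee of Sun and Bach (2020) for screening with conditional gradients is of order $1/\delta^2$.

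### 4.2 Nuclear Norm

**Lemma 8.** *Suppose that $\sigma_1(Z)\le1$ and $\sigma_{r+1}(Z)\le1-\delta$. Let $U$ and $V$ be spanned by the left and right vectors of $r$ leading singular pairs. For all unit vectors $u,v$,*
$$
1-u^\top Zv\ge\frac\delta4\,\|uv^\top-\Pi_Uuv^\top\Pi_V\|_*^2. \tag{8}
$$

**(Proof)** Write $u=u_1+u_2$ and $v=v_1+v_2$, with $u_1=\Pi_Uu$ and $v_1=\Pi_Vv$. Then
$$
u^\top Zv\le\|u_1\|\|v_1\|+(1-\delta)\|u_2\|\|v_2\|\le1-\tfrac\delta2\big(\|u_2\|^2+\|v_2\|^2\big).
$$
The matrix in (8) equals $u_2v^\top+u_1v_2^\top$, so its nuclear norm is at most $\|u_2\|+\|v_2\|$. □

**Corollary 9. (Nuclear Norm)** *Let $g$ be the nuclear norm, and choose any $r,\delta$ with $\sigma_{r+1}(X^\top\hat\theta)\le1-\delta$. Algorithm 1 reaches gap $\epsilon\le1/2$ after computing*
$$
O\big(\nu\log(\nu/\epsilon)\big),\qquad\nu=r^2+4(1+\hat P)/\delta,
$$
*leading singular pairs.*

*If $\epsilon\le\delta^2/32$, the computable number $\tilde\delta=1-\sigma_{r+1}(X^\top\tilde\theta)$ exceeds $\sqrt{2\epsilon}$. This certifies that every solution satisfies*
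$$
\mathrm{rank}\,\hat\beta\le r,\qquad\|\hat\beta-\Pi_{\tilde U}\hat\beta\,\Pi_{\tilde V}\|_*\le2\sqrt{P(\tilde\beta)\,\epsilon/\tilde\delta},
$$
*where $\tilde U,\tilde V$ are leading $r$-dimensional singular subspaces of $X^\top\tilde\theta$.*

**(Proof)** Apply Lemma 8 to $X^\top\hat\theta$, and let $L$ be the image under $X$ of all matrices $\Pi_UB\,\Pi_V$. By (2), the problem has an $(r^2,\delta/4)$-margin, so Theorem 3 applies.

By (2) and (4), corresponding singular values of $X^\top\tilde\theta$ and $X^\top\hat\theta$ differ by at most $\sqrt{2\epsilon}\le\delta/4$. Hence $\tilde\delta>\sqrt{2\epsilon}$. This inequality in turn certifies $\sigma_{r+1}(X^\top\hat\theta)<1$, and the rank of a solution is at most the multiplicity of the singular value one.

Finally, let $\hat\beta=\sum_i\lambda_iu_iv_i^\top$ be a singular value decomposition. By (3),
$$
\sum_i\lambda_i\big(1-u_i^\top(X^\top\tilde\theta)v_i\big)\le\hat P-q(\tilde\theta)\le\epsilon.
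$$
Apply Lemma 8 to $X^\top\tilde\theta$, and then use Cauchy-Schwarz with $\sum_i\lambda_i\le P(\tilde\beta)$. □

The corollary applies to every instance, since $r$ can be taken to be the multiplicity of the singular value one. Strict complementarity would require this multiplicity to equal the rank of a solution. The subspace estimate is the approximate complementarity argument of Ding et al. (2021). The new part is the bound on the work needed to obtain it.

### 4.3 Relation to Cutting-Plane Methods

Cutting through the center of a largest inscribed ellipsoid is due to Tarasov et al. (1988), whose method uses $O(n\log(1/\epsilon))$ calls. Constraints of the form (6), combined with a Gaussian divergence as in (7), appear in confidence-weighted learning (Crammer et al., 2008). Bounds in terms of an effective dimension are familiar from the second-order perceptron (Cesa-Bianchi et al., 2005). We borrow these ideas. The new steps are Lemmas 5 and 6, in which the screening margin replaces $n$ by $\nu$ at every accuracy.

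### 4.4 Comparison to Conditional Gradient and Active Subspace Methods

For a general norm, conditional gradients give an $O(1/\epsilon)$ bound (Harchaoui et al., 2015). On polytopes, Garber (2020) obtains a linear rate governed by the dimension of the optimal face, together with a quadratic growth constant and a strict complementarity margin. Bredies et al. (2024) prove an asymptotic linear rate for general homogeneous penalties when the active atoms are finite in number and nondegenerate.

For the nuclear norm, Hsieh and Olsen (2014) select active subspaces, and Zhou and Zhao (2015) screen coefficients in a fixed matrix basis. The linear rate of Allen-Zhu et al. (2017) assumes strong convexity. Those of Ding et al. (2020) and Garber (2025) assume strict complementarity and quadratic growth, and they begin after an initial phase. Without strict complementarity, the usual error bound can fail (Zhou and So, 2017). To our knowledge, Corollary 9 is the first dimension-free linear rate for this oracle that needs none of these assumptions.

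## 5 Lower Bound

An *oracle method* knows $f$ and $g$, learns about $X$ only through oracle calls, and outputs a linear combination of the returned vectors $b$. It may be randomized, query arbitrary points, and perform unlimited computation.

**Theorem 10. (Optimality)** *Let $m\ge1$, $0<\gamma\le1$ and $V\ge8$, and suppose that $\nu=m+(1+V)/\gamma\ge600$. For every oracle method making $N\ge1$ calls, there is a Lasso problem satisfying (2), with $\hat P\le V$ and an $(m,\gamma)$-margin, and an oracle for it, such that the output satisfies*
$$
P(\beta)-\hat P\ge\frac{64^{-2400N/\nu}}{1600\,\nu}
$$
*with probability at least $1/2$.*

The proof is in the Appendix. It adapts the nested-box construction of Nemirovski and Yudin (1983), with random signs as in Braun et al. (2017). Theorems 3 and 10 together show that the oracle complexity of this class is
$$
\Theta\Big(\big(m+V/\gamma\big)\log\frac1\epsilon\Big)\qquad\text{for }\epsilon\le\nu^{-3}.
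$$

The same construction shows that the dependence on $1/\delta$ in Section 4 is necessary.

**Corollary 11.** *Let $K$ be a positive integer and $\delta=1/(1280K)$. For every oracle method making at most $K/4$ calls, there is a problem with $\hat P\le8$ on which its error is at least $\delta/2$ with probability at least $1/2$. The problem can be taken to be a Lasso with $s=1$ in Proposition 7, or a nuclear-norm problem with $r=1$ in Corollary 9.*

## 6 Implementation for Least Squares

By equation (9) of the Appendix, the optimal $E$ is the identity on $\mathrm{span}(W)^\perp$. For least squares, the optimal center also lies in $y+\mathrm{span}(W)$. Step 2 therefore takes place in dimension at most $|W|+1$ and needs only the Gram matrix of $y$ and $W$.

This step is a log-determinant program with second-order cone constraints. It has the strictly feasible point $(0,I)$ and is solved only to the fixed accuracy $1/100$. Step 4 is a non-negative Lasso with $|W|$ variables. Apart from these programs, the oracle, and forming the output, a call costs $O(n(|W|+1))$ operations.

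The proof uses the maximality of a violated atom only in stage 1. If the oracle returns an arbitrary violated atom whenever one exists, the count can start from $\Psi(\emptyset,1/2)\le4f(0)$. Theorem 3 then holds with at most $400f(0)$ additional calls.

## 7 Conclusion

We extended the screening margin to arbitrary norms and determined the resulting oracle complexity of norm-regularized least squares up to a constant factor. Ellipsoidal Sasvi attains this complexity without knowing the margin. In particular, it converges linearly on every nuclear-norm problem, including those where a safe region eliminates nothing.

Our results count oracle calls. We have not optimized the constants or evaluated the method experimentally. For the nuclear norm alone, we showed that the term $1/\delta$ is necessary, but we have not shown this for $r^2$ or the logarithmic factor.

## A Proof of Theorems

### A.1 Optimality and Stability of the Ellipsoid

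Fix $W$ and $\tau$, put $\eta=1/100$, and let $(c,E)$ be an exact maximizer with $E\succ0$. The pair $(0,I)$ satisfies (6) strictly, so Lagrange multipliers $\mu_i/\tau^2\ge0$ exist. All sums below run over the atoms $a_i\in W$ with $\mu_i>0$. Their constraints are tight. Put
$$
s_i=\tau\|Ea_i\|=1-a_i^\top c,\qquad v_i=\frac{Ea_i}{\|Ea_i\|},\qquad w_i=\frac{\mu_is_i}{\tau^2},\qquad z=\sum_i\mu_ia_i.
$$
Maximizing the Lagrangian in $c$ shows that $z$ is a supergradient of $q$ at $c$. Differentiating it with respect to $E^2$ gives
$$
E^{-2}=I+\sum_i\frac{\mu_i}{s_i}a_ia_i^\top,\qquad\text{equivalently}\qquad I=E^2+\sum_iw_iv_iv_i^\top. \tag{9}
$$
In particular, $E\preceq I$.

Consider another pair $(c',E')$. Since only $E'E'^\top$ matters, we may assume that $E'=E(I+B)$, with $B$ symmetric and $I+B\succ0$. Put $x=E^{-1}(c-c')/\tau$. Then
$$
1-a_i^\top c'=s_i(1+v_i^\top x),\qquad\tau\|E'^\top a_i\|\ge s_i(1+v_i^\top Bv_i)>0. \tag{10}
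$$
Expanding $\|E(I+B)\|_F^2$ and using (9), we obtain
$$
\kappa(E')-\kappa(E)\ge\psi(B)-\sum_iw_iv_i^\top Bv_i,\qquad\psi(B):=\mathrm{tr}\,B-\ln\det(I+B)\ge0. \tag{11}
$$

Now suppose that $(c',E')$ is admissible. By (10), $t_i:=v_i^\top x-v_i^\top Bv_i\ge0$. Strong concavity gives
$$
\frac{q(c)-q(c')}{\tau^2}\ge\sum_iw_iv_i^\top x+\tfrac12\|Ex\|^2.
$$
Adding (11) yields
$$
\Psi(W,\tau)-F(c',E')\ge\tfrac12\|Ex\|^2+\sum_iw_it_i+\psi(B). \tag{12}
$$

We claim that
$$
F(c',E')\ge\Psi(W,\tau)-\eta\quad\Longrightarrow\quad\|B\|_F\le0.18\ \text{ and }\ \|x\|\le\tfrac13. \tag{13}
$$
Under this hypothesis, each term on the right of (12) is at most $\eta$. The function $\lambda-\ln(1+\lambda)$ is at least $\lambda^2/3$ on $(-1,1/2]$ and exceeds $1/12$ for $\lambda>1/2$. Hence $\|B\|_F\le\sqrt{3\eta}<0.18$. Next, (9) and Cauchy-Schwarz give
$$
\begin{aligned}
\|x\|^2&=\|Ex\|^2+\sum_iw_i(v_i^\top x)t_i+\sum_iw_i(v_i^\top x)(v_i^\top Bv_i)\\
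&\le\|x\|\Big(\|Ex\|+\sum_iw_it_i+\|B\|_F\Big).
\end{aligned}
$$
Thus $\|x\|\le\sqrt{2\eta}+\eta+\sqrt{3\eta}<1/3$, which proves (13).

### A.2 Proof of Lemma 4

**(Proof)** Let $(c',E')$ be optimal for $W\cup\{a\}$, and let $\Delta$ be the decrease of $\Psi$. This pair is admissible for $W$. Let $x,B$ be its coordinates from Section A.1, and let $\tilde x$ be the coordinate of $\tilde\theta$. Since $a^\top\tilde\theta>1$,
$$
\tau\|(I+B)Ea\|\le1-a^\top c'<a^\top(\tilde\theta-c')=\tau(Ea)^\top(x-\tilde x).
$$
If $\Delta\le\eta$, then (13) applies to both pairs and gives $0.82<2/3$, a contradiction. Hence $\Delta>\eta$.

Now let $\tau=1/2$ and $\Psi\ge1$, and put $v=a^\top\tilde\theta-1$. Because $X\hat\beta$ is a supergradient at $\hat\theta$ and $a$ is a maximizer,
$$
\tfrac14(\Psi-\eta)\le q(\tilde\theta)-\hat P\le(X\hat\beta)^\top(\tilde\theta-\hat\theta)\le g(\hat\beta)\,v\le pv.
$$
By (2) and (12),
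$$
v\le\|\tilde\theta-c'\|\le\tau\big(\sqrt{2\eta}+\sqrt{2\Delta}\big)\le\sqrt{2\Delta}.
$$
Therefore $\Delta\ge(\Psi-\eta)^2/(32p^2)\ge\Psi^2/(33p^2)$. □

### A.3 Proof of Lemma 5

**(Proof)** Put
$$
\bar\mu=\sum_i\mu_i,\qquad\omega=\sum_iw_i=\mathrm{tr}(I-E^2),\qquad\bar P=f(z)+\bar\mu,\qquad G=\bar P-q(\tilde\theta).
$$
Step 4 ensures $P(\tilde\beta)\le\bar P$, so $G$ bounds the duality gap. Feasibility of $\tilde\theta$ gives $\bar P-\hat P\le G$.

*The gap in terms of $\omega$.* The maximum in (3) is attained at $c$, so $\bar P=q(c)+\tau^2\omega$. Applying (11) and (13) to $(\tilde\theta,\tilde E)$ gives
$$
\frac{q(c)-q(\tilde\theta)}{\tau^2}\le\eta+\kappa(E)-\kappa(\tilde E)\le\eta+0.18\,\omega.
$$
Consequently,
$$
G\le1.2\,\tau^2(1+\omega). \tag{14}
$$
Since $s_i\le\tau\le1/2$, we have $\tau^2\omega\le\bar\mu/2$, and hence $G\le0.3+0.6\bar\mu$. Together with $\bar\mu\le\bar P\le\hat P+G$, this gives $\bar\mu\le2.5p$.

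*The margin bounds $\omega$.* By (5) and (3),
$$
\gamma\sum_i\mu_i\,\mathrm{dist}(a_i,L)^2\le\bar\mu-z^\top\hat\theta\le\bar P-\hat P\le G.
$$
Split the trace of $I-E^2$ between $L$ and $L^\perp$. The first part is at most $m$. By (9) and $\|E^2a_i\|\le s_i/\tau$, the second part is
$$
\sum_i\frac{\mu_i}{s_i}a_i^\top\Pi_{L^\perp}E^2a_i\le\frac1\tau\sum_i\mu_i\,\mathrm{dist}(a_i,L)\le\frac1\tau\sqrt{\frac{\bar\mu G}\gamma}\le\frac{1+\omega}2+\frac{0.6\,\bar\mu}\gamma,
$$
where the last step uses (14). Hence $1+\omega\le2+2m+3p/\gamma\le5\nu$. Now (14) gives $G\le6\nu\tau^2$, which is the first claim.

*Halving $\tau$.* Let $(c',E')$ be admissible for $(W,\tau/2)$, with $E'=E(I+B)$. Put $S=\sum_iw_i(1+v_i^\top Bv_i)\ge0$. By (3) and (10),
$$
q(c')\le\bar P-\sum_i\mu_i(1-a_i^\top c')\le\bar P-\tfrac12\tau^2S.
$$
By (11), $\kappa(E')\ge\kappa(E)+\omega-S$. The score of this pair at $\tau/2$ is therefore at most
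$$
\frac{4(\bar P-\hat P)}{\tau^2}-\kappa(E)-\omega=\Psi(W,\tau)+\frac{3(\bar P-\hat P)}{\tau^2}\le\Psi(W,\tau)+18\nu.\qquad\square
$$

### A.4 Proof of Theorem 10 and Corollary 11

**(Proof)** *Construction.* Fix integers $K,J\ge1$. Write points of $\mathbb R^{K+1}$ as $\theta=(t,u)$, with standard basis $e_0,\dots,e_K$, and set $y=2e_0$. For $\|c\|\le1/70$, define
$$
H(t,u)=\tfrac13\Big(2t+\sqrt{t^2-3\|u\|^2}\Big),\qquad\varphi(c)=H(1,c),\qquad\pi(c)=\nabla H(1,c).
$$
Homogeneity gives $\pi(c)^\top\theta=t\varphi(c)+\nabla\varphi(c)^\top(u-tc)$. The Hessian of $\varphi$ has operator norm $(1-3\|c\|^2)^{-3/2}\le2$, so
$$
|(\pi(c')-\pi(c))^\top\theta|\le|t|\,\|c'-c\|^2+2\|c'-c\|\,\|u-tc\|. \tag{15}
$$

Draw independent uniform vectors $\xi_1,\dots,\xi_J\in\{\pm1\}^K$. Put $\rho_\ell=8^{-\ell}/(10K)$ and $c_\ell=\sum_{j\le\ell}\rho_j\xi_j$. Then $\|c_\ell\|\le1/70$, and for $j\ge\ell$,
$$
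\|c_j-c_{\ell-1}\|\le\tfrac87\sqrt K\rho_\ell,\qquad\|c_j-c_\ell\|_\infty\le\tfrac17\rho_\ell. \tag{16}
$$
The columns of $X$ are $x_*=\pi(c_J)$ and, for each *level* $\ell=1,\dots,J$ and each $i=1,\dots,K$,
$$
x_{\ell,i}^\pm=\pi(c_{\ell-1})-10K\rho_\ell^2e_0\pm20K\rho_\ell(e_i-c_{\ell,i}e_0).
$$
All columns have norm at most 2. We rescale them at the end.

*Solution and margin.* Let $\hat t=1/\varphi(c_J)\in[1,1.01]$ and $\hat\theta=\hat t\,(1,c_J)$, so that $H(\hat\theta)=1$. Direct calculation gives
$$
x_*^\top\hat\theta=1,\qquad y-\hat\theta=(3-2\hat t)\,x_*,\qquad\|y-\hat\theta\|=1.
$$
For a column $x$ of level $\ell$, (15) and (16) show that $(1-x^\top\hat\theta)/\hat t$ differs from $10K\rho_\ell^2$ by at most $(\frac{64}{49}+\frac{20}7)K\rho_\ell^2$. Hence
$$
0\le x^\top\hat\theta\le1-5K\rho_\ell^2. \tag{17}
$$
These are the Lasso optimality conditions for the vector $\hat\beta$ with coefficient $3-2\hat t$ on $x_*$ and zero elsewhere. In particular, $\hat P\le2$.

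Inequality (15) also gives $\|\pi(c')-\pi(c)\|\le3\|c'-c\|$, and therefore $\|x-x_*\|\le25K\rho_\ell$. Thus (5) holds with $L=\mathrm{span}(x_*)$ and $\gamma=1/(125K)$. It holds with any $\gamma$ when $L=\mathbb R^{K+1}$.

If $\beta$ does not use $x_*$, then (17) gives
$$
\begin{aligned}
P(\beta)-\hat P&=\tfrac12\|X\beta-X\hat\beta\|^2+\|\beta\|_1-\hat\theta^\top X\beta\\
&\ge\tfrac12\|X\beta-X\hat\beta\|^2+5K\rho_J^2\|\beta\|_1\ \ge\ K\rho_J^2=\frac{64^{-J}}{100K}.
\end{aligned} \tag{18}
$$
For the last inequality, note that $\|X\hat\beta\|=1$, so the squared term is at least $1/8$ when $\|\beta\|_1\le1/4$.

*The oracle.* By symmetry, it suffices to answer queries with $t\ge0$. Order the columns by level, with $x_*$ last. Within level $\ell$, put $h=u-tc_{\ell-1}$ and order the indices by decreasing $|h_i|$, breaking ties in a fixed way. The oracle returns the first column that maximizes $|x^\top\theta|$, with the appropriate sign.

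We expose the random signs only as they are needed. In each call, expose the remaining signs in the above order, and stop at the first one with $\xi_{\ell,i}h_i\le0$. We claim that if this process stops, the answer is determined by the exposed signs and is not $x_*$.

Suppose that it stops at $(\ell,i)$, and put $M=\|u-tc_\ell\|_\infty$. For every unexposed index $k$ of this level,
$$
|u_i-tc_{\ell,i}|=|h_i|+t\rho_\ell\ge|u_k-tc_{\ell,k}|.
$$
So the columns with index $k$ are no better than an earlier, exposed column. We also have $t\rho_\ell\le M$ and $\|h\|\le2\sqrt KM$.

Put $\zeta=\pi(c_{\ell-1})^\top\theta-10K\rho_\ell^2t$. The largest absolute correlation in level $\ell$ is $|\zeta|+20K\rho_\ell M$. For any column $x$ of a later level, and for $x=x_*$, (15) and (16) give
$$
|x^\top\theta-\zeta|\le\Big(\frac{64}{49}+\frac{32}7\Big)K\rho_\ell M+10K\rho_\ell M+\frac{20}7K\rho_\ell M\le19K\rho_\ell M.
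$$
The three terms bound the change in $\pi$, the change in the offset, and the last term of the column, respectively. Thus none of these columns is returned. Since $x^\pm_{\ell,i}$ depends only on $c_{\ell-1}$ and $\xi_{\ell,i}$, the claim follows.

Each exposure therefore stops its call with conditional probability at least $1/2$, and $N$ calls expose at most $2N$ signs in expectation. A call that returns $x_*$ requires all $KJ$ signs to have been exposed. If $KJ\ge4N$, Markov's inequality shows that (18) holds with probability at least $1/2$. By averaging, this remains true for some fixed choice of signs.

*Choice of parameters.* Replace $X$ by $X/\lambda$ and $y$ by $\lambda y$, where $\lambda^2=V/2\ge4$. Then (2) holds and $\hat P\le V$. Both the error and the constant in (5) are multiplied by $\lambda^2$. Take
$$
K=\max\Big\{m-1,\ \Big\lfloor\frac V{250\gamma}\Big\rfloor\Big\},\qquad J=\Big\lceil\frac{4N}K\Big\rceil.
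$$
One of the two choices of $L$ then gives an $(m,\gamma)$-margin. Since $600\le\nu\le283(K+1)$, we have $\nu/600\le K\le\nu$. By (18), the error is at least $64^{-4N/K}/(1600K)$, which proves Theorem 10.

For Corollary 11, take $J=1$ and $\lambda=2$. By (17), every column other than $x_*$ has margin at least $\delta=1/(1280K)$, and the error is at least $1/(1600K)\ge\delta/2$.

For the nuclear norm, apply the same columns to the diagonal of a square matrix $B$. Since $\|\mathrm{diag}\,B\|_1\le\|B\|_*$, with equality for diagonal $B$, the normalization and the optimal value are unchanged. Every matrix $X^\top\theta$ is now diagonal, so the Lasso answers $\pm e_je_j^\top$ are valid oracle answers, and $\sigma_2(X^\top\hat\theta)\le1-\delta$. The same lower bound follows. □
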